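\documentclass[12pt,leqno]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{On the Diaconis-Freedman Effect: A Proof by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a distribution $P$ on $\R^q$ and its image under a random orthonormal
projection to $\R^d$, with $d$ fixed and $q \to \infty$. D\"umbgen and Del
Conte-Zerial proved that this image has a nonrandom limit exactly when the two
conditions of Diaconis and Freedman hold: the rescaled length of a sample point
converges in distribution, and the rescaled inner product of two sample points
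vanishes in probability. We give a short proof of this theorem in full
generality. The delicate part, necessity of the second condition, is reduced to
the triangle inequality for a projection and its mirror image. No continuity
theorem for Fourier or Laplace transforms is used.
\end{abstract}

\section{Introduction}

Projection pursuit searches for structure in high-dimensional data by inspecting
linear images of small dimension; see Huber (1985). It has been known since
Sudakov (1978) and Diaconis and Freedman (1984) that, for many distributions,
nearly all of these images resemble one and the same Gaussian scale mixture.
Quantitative versions under moment assumptions are due to Dasgupta, Hsu and Verma
(2006), Meckes (2012) and Reeves (2017), among others. D\"umbgen and Del
Conte-Zerial (2013, Theorem~2.1) showed, without any moment assumption, that the
sufficient conditions of Diaconis and Freedman are also necessary. Wee and
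Tatikonda (2023) allow inner products with a nonzero limit and obtain a partial
converse, in the case of asymptotically constant length. The subject of this note
is a simpler proof of the theorem of D\"umbgen and Del Conte-Zerial.

To be specific, fix $d \ge 1$, and for each $q \ge d$ let $P = P^{(q)}$ be a
probability measure on $\R^q$. Let $\Gamma = \Gamma^{(q)}$ be a uniformly
distributed $q \times d$ matrix with orthonormal columns, so that $U\Gamma$ has
the same law as $\Gamma$ for every orthogonal matrix $U$. We write
$\gamma^\top P$ for the image of $P$ under $x \mapsto \gamma^\top x$. The
question is when the random measure $\Gamma^\top P$ has a nonrandom limit.

Section~\ref{sec:effect} states the answer and compares the new argument with the
original one. Section~\ref{sec:proofs} contains the proofs. They rest on the
asymptotic normality of two rows of $\sqrt{q}\,\Gamma$ and on an elementary
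inequality obtained by reflecting $\Gamma$ in a hyperplane.

\section{The Diaconis-Freedman Effect}
\label{sec:effect}

We begin with notation. Limits refer to $q \to \infty$ unless stated otherwise.
For a measure $Q$ we put $Q(f) := \int f \, dQ$, and $\Gamma^\top P \to_{w,p} Q$
means that $\Gamma^\top P(f) \to_p Q(f)$ for every bounded continuous
$f : \R^d \to \R$. The random vectors $X$ and $\tilde X$ have law $P$, and
$X, \tilde X, \Gamma$ are independent. Finally, $\|\cdot\|$ is the Euclidean
norm, $a \wedge b := \min(a,b)$, and $\NN_{d,v}$ is the centered Gaussian law on
$\R^d$ with covariance $v I_d$, where $\NN_{d,0} = \delta_0$.

\begin{Theorem}[Diaconis and Freedman; D\"umbgen and Del Conte-Zerial]
\label{thm:main}
For an arbitrary sequence $(P^{(q)})_{q \ge d}$, each of the following conditions
implies the other.\\[1ex]
\textbf{(A1)} \ $\Gamma^\top P \to_{w,p} Q$ for some probability measure $Q$ on
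$\R^d$.\\[1ex]
\textbf{(A2)} \ $\LL(\|X\|^2/q) \to_w R$ for some probability measure $R$ on
$[0,\infty)$, and $X^\top \tilde X/q \to_p 0$.\\[1ex]
When they hold, $Q = \int \NN_{d,v} \, R(dv)$.
\end{Theorem}

The simplest case in which the inner products fail to vanish already shows the
idea of our proof.

\begin{Example}
Let $P$ put mass $1/2$ at each of the points $\pm\sqrt{q}\,u$, where $\|u\| = 1$.
Then $\Gamma^\top P$ sits at $\pm\sqrt{q}\,\Gamma^\top u$, and
$\sqrt{q}\,\Gamma^\top u$ is asymptotically standard Gaussian. So however large a
ball we fix, $\Gamma^\top P$ lies outside it with a probability that does not
tend to zero. This rules out (A1).
\end{Example}

Lemma~\ref{lem:reflection} below shows that mass escapes in this way whenever
$u^\top X/\sqrt{q}$ is non-negligible for some direction $u$. The component of
$X$ orthogonal to $u$ cannot cancel the effect for both $\Gamma$ and its mirror
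image. Thus (A1) forces $u^\top X/\sqrt{q} \to_p 0$ uniformly in $u$, and it
remains to let $u$ be the direction of $\tilde X$.

\paragraph{Relation to the original proof.}
For ``(A1) $\Longrightarrow$ (A2)'', D\"umbgen and Del Conte-Zerial first extend
a lemma of Hoeffding (1952) to show that $\Gamma^\top X$ and
$\Gamma^\top \tilde X$ are asymptotically independent. They replace $\Gamma$ with
a Gaussian matrix, express the joint Fourier transform as a Laplace transform in
three variables, and obtain $R$ from the continuity theorem. For $d = 1$ the
limit of this transform is known only on a set without interior points, so they
extract the inner product by means of an identity involving $\cosh$.

Our proof of this implication omits all of these steps and never considers the
joint law of two projected points. The inner product is handled by
Lemma~\ref{lem:reflection}. The measure $R$ is found by the compactness and
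uniqueness argument familiar from Schoenberg's (1938) theorem on Gaussian scale
mixtures.

For ``(A2) $\Longrightarrow$ (A1)'' we claim no new idea. We use Hoeffding's
second moment computation, as D\"umbgen and Del Conte-Zerial do, and shorten the
passage to the limit with a polar decomposition.

\begin{Remark}[Tightness is enough]
\label{rem:tight}
The proof also shows that the condition on inner products does not depend on the
existence of a limit $Q$. Suppose only that for each $\epsilon > 0$ there is a
number $\rho(\epsilon) > 0$ with
$$
  \Pr \Bigl( \Gamma^\top P \{ y : \|y\| > \rho(\epsilon) \} > \epsilon \Bigr)
  \ \to \ 0 .
$$
Then $\|X\|^2/q = O_p(1)$ and $X^\top \tilde X/q \to_p 0$.
\end{Remark}

\section{Proofs}
\label{sec:proofs}

\subsection{A reflection trick}

For $r > 0$, a matrix $\gamma \in \R^{q \times d}$ and a unit vector
$u \in \R^q$, define
$$
  T_r(\gamma) := \int \Bigl( \frac{\|\gamma^\top x\|}{r} \wedge 1 \Bigr) P(dx),
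  \qquad
  m(u) := \int \Bigl( \frac{|u^\top x|}{\sqrt{q}} \wedge 1 \Bigr) P(dx) .
$$
Both $T_r$ and $m$ are continuous, by dominated convergence.

\begin{Lemma}
\label{lem:reflection}
For every $r > 0$ and every unit vector $u \in \R^q$,
$$
  \Pr \bigl( \sqrt{q} \, \|\Gamma^\top u\| \ge r \bigr)
  \ \le \ 2 \, \Pr \bigl( T_r(\Gamma) \ge m(u)/2 \bigr) .
$$
\end{Lemma}

Combining a sign change with the triangle inequality is the classical device
behind L\'evy's inequalities; see Ledoux and Talagrand (1991, Chapter~2). We are
not aware of an earlier use of it for Theorem~\ref{thm:main}.

\begin{proof}[\bf Proof of Lemma~\ref{lem:reflection}]
The mirror image $\Gamma_* := (I_q - 2uu^\top)\Gamma$ has the same law as
$\Gamma$, and $\Gamma^\top x - \Gamma_*^\top x = 2 (u^\top x) \, \Gamma^\top u$.
Hence on the event $\{\sqrt{q}\,\|\Gamma^\top u\| \ge r\}$,
$$
  \frac{|u^\top x|}{\sqrt{q}}
  \ \le \ \frac{\|\Gamma^\top x\|}{r} + \frac{\|\Gamma_*^\top x\|}{r}
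  \quad \text{for all } x \in \R^q .
$$
This stays true when each of the three terms is truncated at $1$. Integrating
with respect to $P$ gives $m(u) \le T_r(\Gamma) + T_r(\Gamma_*)$. So on this
event one of the identically distributed variables $T_r(\Gamma)$ and
$T_r(\Gamma_*)$ is at least $m(u)/2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:effect}}

We recall two standard facts about $\Gamma$. Assume $q \ge 2$, let $e_1, e_2$ be
the first two standard basis vectors of $\R^q$, and put
$G_j := \sqrt{q}\,\Gamma^\top e_j$. The first fact, usually named after
Poincar\'e, is that
\begin{equation}
\label{eq:Poincare}
  (G_1, G_2) \ \to_{\LL} \ (N_1, N_2)
\end{equation}
with independent standard Gaussian vectors $N_1, N_2 \in \R^d$. Indeed, $\Gamma$
may be realized as $Z (Z^\top Z)^{-1/2}$, where $Z \in \R^{q \times d}$ has
independent standard Gaussian entries (Eaton, 1989, Chapter~7). Then
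$G_j = (Z^\top Z/q)^{-1/2} Z^\top e_j$, and $Z^\top Z/q \to_p I_d$ by the law of
large numbers.

Secondly, any $M \in \R^{q \times 2}$ has a polar decomposition
$M = U (e_1, e_2) (M^\top M)^{1/2}$ with an orthogonal matrix
$U \in \R^{q \times q}$. Since $U^\top \Gamma =_{\LL} \Gamma$, this gives
\begin{equation}
\label{eq:polar}
  \Gamma^\top M \ =_{\LL} \ (G_1, G_2) (M^\top M/q)^{1/2}
  \quad \text{and} \quad
  \Gamma^\top x \ =_{\LL} \ (\|x\|/\sqrt{q}) \, G_1 ,
\end{equation}
the latter being the case $M = (x,0)$. By Fubini's theorem, (\ref{eq:polar}) also
holds for random $M$ and $x$ independent of $\Gamma$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
\textbf{(A2) implies (A1).} Put $Q := \int \NN_{d,v}\,R(dv)$ and
$M := (X, \tilde X)$. By (A2), $M^\top M/q \to_{\LL} \mathrm{diag}(V, \tilde V)$,
where $V, \tilde V$ have law $R$ and $V, \tilde V, N_1, N_2$ are independent. The
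square root is continuous on positive semidefinite matrices, so
(\ref{eq:Poincare}) and (\ref{eq:polar}) yield
$$
  (\Gamma^\top X, \Gamma^\top \tilde X)
  \ \to_{\LL} \ (V^{1/2} N_1, \tilde V^{1/2} N_2) \ \sim \ Q \otimes Q .
$$
For bounded continuous $f$ and $g := f - Q(f)$, conditioning on $\Gamma$ now
gives
$$
  \Ex \Bigl[ \bigl( \Gamma^\top P(f) - Q(f) \bigr)^2 \Bigr]
  \ = \ \Ex \bigl[ g(\Gamma^\top X) \, g(\Gamma^\top \tilde X) \bigr]
  \ \to \ Q(g)^2 \ = \ 0 .
$$

\medskip\noindent
\textbf{(A1) implies (A2).} Put $V_q := \|X\|^2/q$ and
$\tau(r) := \int \bigl( (\|y\|/r) \wedge 1 \bigr) \, Q(dy)$. By (A1) and
dominated convergence,
\begin{equation}
\label{eq:tail}
  T_r(\Gamma) \ \le \ \tau(r) + o_p(1) \ \ \text{for each } r > 0,
  \qquad \lim_{r \to \infty} \tau(r) \ = \ 0 .
\end{equation}

\smallskip\noindent
\emph{Step 1: The sequence $(V_q)$ is tight.} By (\ref{eq:polar}),
$\Gamma^\top X =_{\LL} V_q^{1/2} G_1$, whence
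$$
  \Pr(V_q \ge r^2) \, \Pr(\|G_1\| \ge 1)
  \ \le \ \Pr(\|\Gamma^\top X\| \ge r) \ \le \ \Ex \, T_r(\Gamma) .
$$
Thus $\limsup_q \Pr(V_q \ge r^2) \le \tau(r) / \Pr(\|N_1\| \ge 1)$, which tends
to $0$ as $r \to \infty$.

\smallskip\noindent
\emph{Step 2: $X^\top \tilde X/q \to_p 0$.} Let $m_q := \max_{\|u\| = 1} m(u)$
and fix $r > 0$. Lemma~\ref{lem:reflection}, applied to a maximizer $u$, shows
that
$$
  2 \, \Pr \bigl( T_r(\Gamma) \ge m_q/2 \bigr)
  \ \ge \ \Pr(\|G_1\| \ge r) \ \to \ \Pr(\|N_1\| \ge r) \ > \ 0 .
$$
In view of (\ref{eq:tail}), this forces $\limsup_q m_q \le 2\tau(r)$. As $r$ is
arbitrary, $m_q \to 0$. Now condition on $\tilde X$ and write
$\tilde X = \|\tilde X\| \, u$ with a unit vector $u$. For any $r \ge 1$ we
obtain
$$
  \Ex \Bigl( \frac{|X^\top \tilde X|}{q} \wedge 1 \Bigr)
  \ \le \ r \, m_q + \Pr \bigl( \|\tilde X\| \ge r \sqrt{q} \bigr) .
$$
Let $q \to \infty$ and then $r \to \infty$, using Step~1.

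\smallskip\noindent
\emph{Step 3: $\LL(V_q)$ converges.} By Step~1 it suffices to show that all weak
limits $R$ of subsequences coincide. Along such a subsequence,
$\LL(\Gamma^\top X) = \LL(V_q^{1/2} G_1)$ converges to $\int \NN_{d,v}\,R(dv)$.
It also converges to $Q$, as one sees by taking expectations in (A1). Hence
$Q = \int \NN_{d,v}\,R(dv)$, and in particular
$$
  \int e^{-kv} \, R(dv) \ = \ \int \cos \bigl( \sqrt{2k} \, y_1 \bigr) \, Q(dy)
  \quad \text{for } k = 0, 1, 2, \ldots
$$
So $Q$ determines all moments of the image of $R$ under the injective map
$v \mapsto e^{-v} \in [0,1]$. By Weierstrass' approximation theorem, it
determines $R$.
\end{proof}

\begin{proof}[\bf Proof of Remark~\ref{rem:tight}]
For all $\epsilon, r > 0$ we have $T_r(\Gamma) \le \epsilon + \rho(\epsilon)/r$
with probability tending to one. Therefore (\ref{eq:tail}) holds with
$\tau(r) := \inf_{\epsilon > 0} \bigl( \epsilon + \rho(\epsilon)/r \bigr)$, and
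Steps~1 and~2 use (A1) only through (\ref{eq:tail}).
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}

\item \textsc{Dasgupta, S., D. Hsu} and \textsc{N. Verma} (2006).
A concentration theorem for projections.
\textit{Proc.\ 22nd Conf.\ on Uncertainty in Artificial Intelligence}
(arXiv:1206.6813).

\item \textsc{Diaconis, P.} and \textsc{D. Freedman} (1984).
Asymptotics of graphical projection pursuit.
\textit{Ann.\ Statist.} \textbf{12}, 793--815.

\item \textsc{D\"umbgen, L.} and \textsc{P. Del Conte-Zerial} (2013).
On low-dimensional projections of high-dimensional distributions.
\textit{IMS Collections} \textbf{9}, 91--104 (arXiv:1107.0417).

\item \textsc{Eaton, M.L.} (1989).
\textit{Group Invariance Applications in Statistics}.
Regional Conf.\ Series Prob.\ Statist.\ \textbf{1}, IMS.

\item \textsc{Hoeffding, W.} (1952).
The large-sample power of tests based on permutations of observations.
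\textit{Ann.\ Math.\ Statist.} \textbf{23}, 169--192.

\item \textsc{Huber, P.J.} (1985).
Projection pursuit.
\textit{Ann.\ Statist.} \textbf{13}, 435--475.

\item \textsc{Ledoux, M.} and \textsc{M. Talagrand} (1991).
\textit{Probability in Banach Spaces}. Springer, Berlin.

\item \textsc{Meckes, E.} (2012).
Projections of probability distributions: A measure-theoretic Dvoretzky theorem.
In \textit{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\
\textbf{2050}, Springer (arXiv:1102.3438).

\item \textsc{Reeves, G.} (2017).
Conditional central limit theorems for Gaussian projections.
arXiv:1612.09252.

\item \textsc{Schoenberg, I.J.} (1938).
Metric spaces and completely monotone functions.
\textit{Ann.\ Math.} \textbf{39}, 811--841.

\item \textsc{Sudakov, V.N.} (1978).
Typical distributions of linear functionals in finite-dimensional spaces of high
dimension. \textit{Soviet Math.\ Dokl.} \textbf{19}, 1578--1582.

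\item \textsc{Wee, T.L.H.} and \textsc{S. Tatikonda} (2023).
Random projections beyond zero overlap. arXiv:2312.01248.

\end{list}

\end{document}
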